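# On the outcomes of competition in higher-order Lotka-Volterra models: complete assembly rules for equilibrium dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which species survive when a subset of $n$ species is grown together? We determine all the answers that a higher-order Lotka-Volterra model can give, assuming that intrinsic growth rates are positive, that no species facilitates itself in monoculture, and that populations settle at linearly stable equilibria. Each stable community is stable in an interval of species sets. When alternative stable states are allowed, a finite list of intervals occurs if and only if it covers every nonempty set and covers each single species once. When every set must have a globally stable outcome, the list occurs if and only if it is a partition. Pure competition suffices in both cases. For partitions we give an explicit model of order $n$, and we show that supersymmetric tensors realize exactly the acyclic ones. An order linear in $n$ is unavoidable: as $n\to\infty$, order $0.29n$ realizes a vanishing fraction of the partitions, and a fixed order $m$ realizes $2^{\Theta(n^{m+1})}$ of them.

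**Index Terms.** Higher-order interactions, Lotka-Volterra model, Community assembly, Polynomial complementarity problem, Global stability

## I. Introduction

A Lotka-Volterra model for $n$ species contains $2^n-1$ competition experiments, one for each nonempty *pool* of species that are present initially. For the classical pairwise model, Takeuchi and Adachi [1] gave a condition under which every pool has a globally stable outcome, found by solving a linear complementarity problem. The outcomes of different pools constrain each other, and such constraints are called *assembly rules*. They have been studied for three competitors [2], for patterns of evolutionarily stable strategies [3], and for stable communities and their assembly [4], [5]. Invasion graphs [6] deduce coexistence from the invasion rates of smaller communities. In experiments, outcomes of pairs sometimes predict those of larger pools [7] and sometimes do not [8].

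Higher-order interactions (HOIs) [9] enlarge the set of possible outcomes. Cui, Zhao, Zhang, Jardón-Kojakhmetov and Cao [10] linked the equilibria of the higher-order model to the polynomial complementarity problem. They studied which species are winners and which are losers, and observed multistability numerically. Zhao et al. [11] classified outcomes for a family with uniform competition coefficients. Çelik et al. [12] proved that any growth rates and pairwise coefficients can be supplemented by HOIs to produce a locally stable positive equilibrium. These results concern special families or a single equilibrium. They leave open which assembly rules hold for all higher-order models.

Smale [13] showed that arbitrary dynamics on a simplex can be embedded in a competitive system. His theorem takes a vector field as input. Here the vector field has to be found, and it must have prescribed attractors, and no others, on all faces of the simplex at once. The combinatorial side of the problem is known in optimization, where partitions of the Boolean lattice into intervals describe nondegenerate violator spaces [14], [15].

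This paper makes four contributions.

1. For models in which almost every solution of every pool tends to a linearly stable equilibrium, we find all assembly rules (Theorem 1).
2. For models with hyperbolic equilibria and a globally stable outcome in every pool, we show that three elementary rules are necessary and sufficient. Every table of outcomes obeying them comes from an explicit purely competitive model of order $n$ (Theorem 2). This settles exactly what partial experiments can predict in this class (Corollary 1).
3. In the same class, supersymmetric tensors add exactly one rule, the absence of cycles (Theorem 3).
4. We count the tables of each order in this class. Order $n$ is optimal up to a constant factor, and for large $n$ each fixed order produces tables that no lower order can (Theorem 4).

*Notation:* Let $n\ge2$ and $N=\{1,\dots,n\}$. A pool is a nonempty subset of $N$. For $\emptyset\ne K\subseteq T\subseteq N$, the *interval* $[K,T]$ is $\{S:K\subseteq S\subseteq T\}$. We write $J\cup i$ for $J\cup\{i\}$ and $x^J=\prod_{j\in J}x_j$. The sets $\mathbb R^S_+$ and $\mathbb R^S_{++}$ consist of the nonnegative vectors whose support is contained in $S$ and equal to $S$, respectively. Their intersections with $\{\sum_i x_i=1\}$ are $\Delta_S$ and $\Delta_S^\circ$. The unit vectors are $\mathbf e_i$, the Euclidean norm is $|\cdot|$, and $D^+$ is the upper right Dini derivative.

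## II. Combinatorial and analytic tools

### A. Admissible maps

A map $W$ from pools to pools is *admissible* if it obeys the following rules.

- **(R0)** $W(S)\subseteq S$.
- **(R1)** If $W(S)\subseteq S'\subseteq S$, then $W(S')=W(S)$.
- **(R2)** If $W(S)=W(S')$, then $W(S\cup S')=W(S)$.

We think of $W(S)$ as the winners of $S$. Rule (R1) says that removing losers changes nothing. Rule (R2) says that species which lose to a community separately also lose to it together. The next lemma is known for violator spaces [14], [15]. We include its short proof.

**Lemma 1.** (a) $W$ is admissible if and only if, for each value $K$ of $W$, the set $W^{-1}(K)$ is an interval $[K,T_K]$. Thus admissible maps correspond to partitions of the pools into intervals.

(b) Let $W$ be admissible, $K=W(S)$ and $J\subseteq S$ with $K\not\subseteq J$. Then $j\in W(J\cup j)$ for some $j\in K\setminus J$.

*Proof.* (a) By (R2), $W^{-1}(K)$ has a largest element $T_K$. By (R0) and (R1) it equals $[K,T_K]$. The converse is immediate.

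(b) This is clear for $J=\emptyset$. If it fails for some $J\neq\emptyset$, then (R1) gives $W(J\cup j)=W(J)$ for all $j\in K\setminus J$. Then (R2) gives $W(J\cup K)=W(J)\subseteq J$. But $W(J\cup K)=K$ by (R1), a contradiction. ∎

### B. A contraction lemma

Consider square matrices of the form
$$M=-\gamma(I-E)-\mathbf 1b^\top,\qquad \gamma\ge1,\quad b\ge0,\quad \|E\|_\infty\le\tfrac14. \tag{1}$$
An average of such matrices again has this form.

**Lemma 2.** If $\dot z=M(t)z+w(t)$, every $M(t)$ has the form (1), and $w(t)\to0$, then $z(t)\to0$. In particular, every matrix (1) is Hurwitz.

*Proof.* Append a coordinate $z_0=0$ and let $\nu=\max_{j,l}(z_j-z_l)$, so that $\nu\ge\|z\|_\infty$. Take a maximizing pair $(j,l)$. If both indices are nonzero, the term $b^\top z$ cancels in $\dot z_j-\dot z_l$. If $l=0$ then $z\ge0$, and if $j=0$ then $z\le0$. In both cases this term contributes a nonpositive amount. Hence
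$$D^+\nu\le-\gamma\nu+\tfrac12\gamma\nu+2\|w\|_\infty\le-\tfrac12\nu+2\|w\|_\infty,$$
and $\nu\to0$. ∎

### C. Vector fields on the simplex

Let $\mathbb A_S$ be the affine hull of $\Delta_S$. A smooth field $X:\mathbb A_N\to\mathbb R^n$ is *tangent* if $\sum_iX_i=0$ and $X_i(y)=0$ whenever $y_i=0$. Then $X_i=y_ih_i$ with $h_i$ smooth, and the flow preserves every face. Let $\operatorname{div}_SX$ be the divergence of the restriction to $\mathbb A_S$, taken to be zero if $|S|=1$. For pools $J\subseteq S$,
$$\operatorname{div}_SX(y)=\operatorname{div}_JX(y)+\sum_{i\in S\setminus J}h_i(y),\qquad y\in\Delta_J. \tag{2}$$

A finite list of intervals $[K_\alpha,T_\alpha]$, with repetitions allowed, is a *covering list* if every pool lies in at least one of them and every one-species pool lies in exactly one.

Given such a list, we can choose distinct points $p_\alpha\in\Delta^\circ_{K_\alpha}$. Choose $\sigma>0$ so that the closed balls in $\mathbb A_N$ of radius $2\sigma$ about these points are disjoint, and so that $y_j>0$ for $j\in K_\alpha$ on the ball about $p_\alpha$. Let $U_\alpha$ be the open ball of radius $\sigma$ about $p_\alpha$. Write $\alpha\sim S$ if $S\in[K_\alpha,T_\alpha]$, and put $O_S=\bigcup_{\alpha\sim S}U_\alpha$.

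The following field attracts in the prescribed balls and expands volume everywhere else. Using expansion of a measure to prove almost global convergence is the idea of Rantzer's criterion [16].

**Lemma 3.** For every covering list there is a tangent field $X$ such that:

(a) for each $\alpha$, $X(y)=p_\alpha-y$ for $y\in\Delta_{T_\alpha}$ near $p_\alpha$, and $\langle y-p_\alpha,X(y)\rangle<0$ on $(\overline U_\alpha\cap\Delta_{T_\alpha})\setminus\{p_\alpha\}$;

(b) for each pool $S$, $\operatorname{div}_SX>0$ on $\Delta_S\setminus O_S$.

*Proof.* Start with $X=\sum_\alpha\chi_\alpha(y)(p_\alpha-y)$, where the cutoff $\chi_\alpha$ equals $1$ on $\overline U_\alpha$ and is supported in the ball of radius $2\sigma$. This field is tangent and satisfies (a).

Call $y\in\Delta_N$ *bad* if there is a pool $S$ with $y\in\Delta_S\setminus O_S$ and $\operatorname{div}_SX(y)\le0$. The bad points form a compact set. We go through the pools $J$ in order of nondecreasing size and remove the bad points from $\Delta_J$ while preserving (a).

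Every field added at stage $J$ will have compact support in $\{y:y_j>0\text{ for all }j\in J\}$. It therefore vanishes near all faces treated earlier. In particular, the bad points of $\Delta_J$ lie in $\Delta_J^\circ$ throughout stage $J$.

*Step 1: building blocks.* Let $y\in\Delta_J^\circ\setminus O_J$. This forces $k=|J|-1\ge1$. We claim that there is a smooth field $Y$ on $\mathbb A_J$, compactly supported in $\Delta_J^\circ$, such that:

- (i) $\operatorname{div}_JY\ge0$ outside $O_J$, and $\operatorname{div}_JY(y)>0$;
- (ii) for all $\alpha\sim J$, $Y$ vanishes near $p_\alpha$, and $\langle z-p_\alpha,Y(z)\rangle\le0$ on $\overline U_\alpha\cap\mathbb A_J$.

Suppose first that $\varrho_0=|y-p_\alpha|<2\sigma$ for some $\alpha\sim J$. In polar coordinates $(\varrho,\theta)$ on $\mathbb A_J$ about $p_\alpha$, take
$$Y=-a(\varrho)\psi(\theta)\varrho^{1-k}\partial_\varrho,\qquad\text{so that}\qquad \operatorname{div}_JY=-a'(\varrho)\psi(\theta)\varrho^{1-k}.$$
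Here $\psi\ge0$ is a bump function at the direction of $y$. The function $a\ge0$ is supported in $[\sigma/2,\varrho_0+\tau]$, is nonincreasing on $[\sigma,\infty)$, and has $a'(\varrho_0)<0$. The segment $(p_\alpha,y]$ lies in $\Delta_J^\circ$. So, for small $\tau>0$ and narrow $\psi$, the support of $Y$ lies in $\Delta_J^\circ$ and within distance $2\sigma$ of $p_\alpha$. Then (i) and (ii) hold.

Otherwise, choose $\alpha\sim J$, which exists by the covering property. Move from $y$ towards $p_\alpha$ until the first point $y'$ whose distance from $\{p_\beta:\beta\sim J\}$ is $3\sigma/2$. Let $Y'$ be the field just constructed for $y'$. Put $u=y'-y$, take a narrow bump function $\phi\ge0$ at $y$, and set
$$Y''(z)=u\int_0^1\phi(z-tu)\,dt,\qquad\text{so that}\qquad\operatorname{div}_JY''=\phi(z)-\phi(z-u).$$
The support of $Y''$ is a thin tube around $[y,y']$ inside $\Delta_J^\circ\setminus\overline O_J$. Its divergence is negative only near $y'$, where $\operatorname{div}_JY'$ is bounded below by a positive constant. Hence $Y=Y'+\tau Y''$ works for small $\tau>0$.

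*Step 2: bad points outside $O_J$.* By compactness, a finite sum $Y$ of building blocks has positive divergence at all bad points of $\Delta_J\setminus O_J$. Let $\pi$ be the orthogonal projection onto $\mathbb A_J$. Add to $X$ the field
$$\Lambda\,\chi(|y-\pi y|)\,Y(\pi y),$$
where $\chi\ge0$ equals $1$ near $0$ and has sufficiently small support. This field is tangent, and its components outside $J$ vanish. By (2), it adds $\Lambda\operatorname{div}_JY$ to $\operatorname{div}_SX$ on $\Delta_J$ for every $S\supseteq J$. For large $\Lambda$, no bad point remains in $\Delta_J\setminus O_J$.

Property (a) is preserved for each $\alpha$:

- If $J\not\subseteq T_\alpha$, the added field vanishes on $\Delta_{T_\alpha}$.
- If $K_\alpha\not\subseteq J$, then $\overline U_\alpha$ is disjoint from $\mathbb A_J$, so the added field vanishes on $\overline U_\alpha$.
- If $\alpha\sim J$, then $\pi$ fixes $p_\alpha$ and maps $\overline U_\alpha$ into itself. Also $\langle y-p_\alpha,Y(\pi y)\rangle=\langle\pi y-p_\alpha,Y(\pi y)\rangle$, so (ii) applies.

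*Step 3: bad points inside $O_J$.* For each $\alpha\sim J$, the bad points of $\Delta_J\cap U_\alpha$ now form a compact subset of $\Delta_J^\circ\cap U_\alpha$. Choose a smooth $\phi\ge0$ that is positive on this set and compactly supported in $U_\alpha\cap\{y_j>0\text{ for all }j\in J\}$. Fix $j_0\in J$ and add the tangent field
$$\Lambda\,\phi(y)\sum_{i\notin T_\alpha}y_i(\mathbf e_i-\mathbf e_{j_0}).$$
It vanishes on $\Delta_{T_\alpha}$ and outside $U_\alpha$, so (a) is preserved. By (2), it adds $\Lambda\phi\,|S\setminus T_\alpha|$ to $\operatorname{div}_SX$ on $\Delta_J$ for $S\supseteq J$. A point of $\Delta_J^\circ\cap U_\alpha$ can be bad only because of a pool $S\supseteq J$ with $S\not\subseteq T_\alpha$. Hence a large $\Lambda$ removes these bad points. Doing this for each $\alpha\sim J$ completes stage $J$. ∎

## III. General higher-order Lotka-Volterra model

A model of *order* $m\ge2$ is a system
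$$\dot x_i=r_ix_if_i(x),\qquad f(x)=\mathbf 1-\sum_{k=2}^mA_kx^{k-1},\qquad r_i>0, \tag{3}$$
where $(A_kx^{k-1})_i=\sum_{i_2,\dots,i_k}(A_k)_{ii_2\cdots i_k}x_{i_2}\cdots x_{i_k}$. Order $2$ is the classical model, and order $3$ is the model of [10] with the opposite sign convention. As there, we assume that no species facilitates itself in monoculture: $(A_k)_{i\cdots i}\ge0$. The model is *purely competitive* if all tensor entries are nonnegative. It is *square-free* if no variable is repeated in any monomial of $f$.

A *stable state* is a nonzero equilibrium $\xi\ge0$ whose Jacobian, restricted to its support $K$, is Hurwitz. Its *range* is the interval
$$[K,T],\qquad T=K\cup\{i:f_i(\xi)<0\}.$$
In a pool $S\supseteq K$, the Jacobian at $\xi$ is block triangular, with additional eigenvalues $r_if_i(\xi)$ for $i\in S\setminus K$. So the range consists of the pools in which $\xi$ is linearly stable. A model has finitely many stable states by Bézout's theorem. Their ranges, listed with multiplicity, form its *assembly list*.

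A model is *convergent* if, for every pool $S$, almost every solution in $\mathbb R^S_{++}$ tends to a stable state whose range contains $S$.

**Theorem 1.** A finite list of intervals is the assembly list of a convergent model if and only if it is a covering list. In that case one can take $r_i=1$ and $f=\mathbf 1-Ax^{m-1}$, for some $m$ and a single positive tensor $A$.

*Proof.* In a convergent model every pool lies in some range. A monoculture has at most one positive equilibrium, because the diagonal entries are nonnegative. This proves necessity.

Conversely, take the field $X_i=y_ih_i$ of Lemma 3. Approximate the $h_i$ in $C^1(\Delta_N)$ by polynomials $H_i$. After multiplying their monomials by powers of $\sum_jy_j$, we may assume that the $H_i$ are homogeneous of a common degree $d\ge1$. Put
$$\bar H=\sum_jy_jH_j,\qquad \tilde X_i=y_i(H_i-\bar H).$$
Since $\sum_jy_jh_j=0$, the tangent field $\tilde X$ is as $C^1$-close to $X$ on $\Delta_N$ as we wish. By compactness we may assume that it satisfies Lemma 3(b).

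Fix $\sigma'\in(0,\sigma)$ such that $X=p_\alpha-y$ on each set $B_\alpha=\{y\in\Delta_{T_\alpha}:|y-p_\alpha|\le\sigma'\}$. For a close approximation, two further properties hold:

- $\langle y-p_\alpha,\tilde X\rangle<0$ for $y\in\Delta_{T_\alpha}$ with $\sigma'\le|y-p_\alpha|\le\sigma$;
- the derivative along $\mathbb A_{T_\alpha}$ satisfies $\|D\tilde X+I\|\le\frac12$ on $B_\alpha$, in the Euclidean operator norm.

Hence every solution in $U_\alpha\cap\Delta_{T_\alpha}$ enters the positively invariant convex set $B_\alpha$, where the flow is a contraction. All these solutions tend to one equilibrium $\tilde p_\alpha$, which is Hurwitz in $\mathbb A_{T_\alpha}$. It lies in the closed, positively invariant set $B_\alpha\cap\Delta_{K_\alpha}$, so its support is $K_\alpha$.

The transverse eigenvalue $H_i-\bar H$ at $\tilde p_\alpha$ is therefore negative for $i\in T_\alpha\setminus K_\alpha$. For $i\notin T_\alpha$ it is positive. This follows from (2), because $\operatorname{div}_{K_\alpha\cup i}\tilde X>0\ge\operatorname{div}_{K_\alpha}\tilde X$ at $\tilde p_\alpha$. Any other equilibrium, say with support $J$, lies outside $O_J$. Its Jacobian in $\mathbb A_J$ has positive trace and is not Hurwitz.

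Let $\Omega_S$ be the set of points of $\Delta_S$ whose forward orbit never meets $O_S$. It is compact and positively invariant, and $\operatorname{div}_S\tilde X\ge c>0$ on it. Liouville's formula gives $\operatorname{vol}\Omega_S\ge e^{ct}\operatorname{vol}\Omega_S$ for $t>0$, so $\Omega_S$ is a null set. Thus almost every solution in $\Delta_S$ tends to some $\tilde p_\alpha$ with $\alpha\sim S$.

Finally we use a polynomial form of Smale's lift [13]. Let $s=\sum_jx_j$ and
$$f_i(x)=1-\Lambda s^d+H_i(x),$$
with $\Lambda$ so large that every monomial of degree $d$ has a positive coefficient in $\Lambda s^d-H_i$. In the coordinates $y=x/s$ and $u=s^{-d}$, system (3) with $r_i=1$ becomes
$$\dot y=\tilde X(y)/u,\qquad \dot u=d\,\big(\Lambda-\bar H(y)-u\big).$$
Here $\Lambda-\bar H>0$ on $\Delta_N$. So $u$ stays bounded and bounded away from zero, and it converges whenever $y$ does. The nonzero equilibria correspond to the zeros of $\tilde X$ in $\Delta_N$. Their Jacobians are block triangular, with blocks $D\tilde X/u$ and $-d$. The model is therefore convergent and has the given assembly list. ∎

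**Remark 1.** Every positive tensor is an $\mathcal S$-tensor, and Theorem 1 gives positive tensors with any prescribed number of stable positive equilibria. So the $\mathcal S$-property alone does not imply the unique solvability asserted in Theorem 1 and Corollary 1 of the arXiv version of [10]. We do not use those statements.

## IV. Purely competitive models with a unique outcome

A model is *monostable* if all its equilibria in $\mathbb R^N_+$ are hyperbolic and, for every pool $S$, a stable state $\xi(S)$ whose range contains $S$ attracts all of $\mathbb R^S_{++}$. Its *winner map* sends $S$ to the support of $\xi(S)$.

**Lemma 4.** In a monostable model, every nonzero equilibrium is a stable state, and the ranges partition the pools. Moreover, $\xi(S)$ is the only solution of the polynomial complementarity problem
$$x\in\mathbb R^S_+,\qquad f_i(x)\le0\ \ (i\in S),\qquad x^\top f(x)=0. \tag{4}$$

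*Proof.* An equilibrium with support $K\ne\emptyset$ is its own limit, so it equals $\xi(K)$. A stable state whose range contains $S$ attracts a nonempty open subset of $\mathbb R^S_{++}$, so it equals $\xi(S)$. A solution of (4) is a nonzero equilibrium, and by hyperbolicity its range contains $S$. ∎

We now reverse this. Given an admissible $W$, put $\varepsilon=1/(2n)$ and define, for $J\subseteq N$,
$$v_i(J)=\begin{cases}0,& i\in J,\\ 1,& i\notin J\text{ and } i\in W(J\cup i),\\ -\varepsilon,& i\notin J\text{ and } i\notin W(J\cup i).\end{cases}$$
Consider the system
$$\dot x_i=x_iF_i(x),\qquad F_i(x)=\rho-\sum_{\emptyset\ne J\subsetneq N}\big(2-v_i(J)\big)x^J. \tag{5}$$
This is a square-free, purely competitive model (3) of order $n$, with $r_i=\rho$. The interaction coefficients in (5) take only the values $1$, $2$ and $2+\varepsilon$.

**Theorem 2.** A map $W$ from pools to pools is the winner map of a monostable model if and only if it is admissible. In that case (5) is monostable with winner map $W$ for every $\rho\ge3(1+L)^n$, where $L=50n^3(8n)^n$.

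*Proof.* Necessity follows from Lemmas 4 and 1(a). For sufficiency, put $\lambda=50n^3$ and $\delta=n/\lambda=1/(50n^2)$. Define
$$Z=\prod_j(1+x_j)=\sum_{J\subseteq N}x^J,\qquad P=\sum_{\emptyset\ne J\subsetneq N}x^J,\qquad G_i=\sum_{J\subseteq N}v_i(J)x^J .$$
Since $v_i(\emptyset)=1$ and $v_i(N)=0$,
$$F_i=\rho-1-2P+G_i. \tag{6}$$
So ratios of densities are governed by the $G_i$ alone. The sets $J\not\ni i$ have total weight $\sum_{J\not\ni i}x^J=Z/(1+x_i)$. Hence
$$G_i=\frac{Z}{1+x_i}\,g_i, \tag{7}$$
where $g_i\in[-\varepsilon,1]$ is the average of $v_i(J)$ over $J\not\ni i$ with weights $x^J$.

Fix a pool $S$ and a solution in $\mathbb R^S_{++}$. Let $K=W(S)$, $\overline x=\max_ix_i$ and $\underline x=\min_{j\in K}x_j$.

*Step 1: the members of $K$ become abundant.* The solution is bounded, since $F_i\le\rho-2x_i$. If $\overline x\le L$, then $F_i\ge\rho-3(Z-1)\ge3$ for all $i$. Hence $\overline x\ge L$ from some time on.

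By Lemma 1(b), every $J\subseteq S$ with $K\not\subseteq J$ satisfies
$$\sum_{j\in K}v_j(J)\ge1-(n-1)\varepsilon\ge\tfrac12 .$$
If $K\subseteq J$, the sum is zero. Keeping only the sets that miss a rarest member of $K$, we obtain
$$\sum_{j\in K}G_j\ge\frac{Z}{2(1+\underline x)}.$$
Let $V=\sum_{j\in K}\log(\overline x/x_j)$. By (6) and (7),
$$D^+V\le Z\left(\frac n{\overline x}-\frac1{2(1+\underline x)}\right).$$
Suppose that $V\ge n\log(8n)$ and $\overline x\ge L$. Then $\underline x\le\overline x/(8n)$ and $1+\underline x\le\overline x/(4n)$, so $D^+V\le-nZ/\overline x\le-n$. Therefore $V\le n\log(8n)$ from some time on. All terms of $V$ are nonnegative, so from that time on
$$x_j\ge L(8n)^{-n}=\lambda\qquad(j\in K). \tag{8}$$

*Step 2: the other species die out.* Under (8), the sets $J$ that miss a member of $K\setminus i$ carry at most a fraction $n/\lambda=\delta$ of the weight in $g_i$. For $i\in S$, each remaining set of positive weight has $K\subseteq J\cup i\subseteq S$, so $W(J\cup i)=K$ by (R1). Thus
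$$g_j\ge1-2\delta\quad(j\in K),\qquad g_i\le-\varepsilon+2\delta<0\quad(i\in S\setminus K). \tag{9}$$
For such $i$ and $j$ we get $\frac d{dt}\log(x_i/x_j)=G_i-G_j\le-\frac12$. Hence $x_i\to0$.

*Step 3: the members of $K$ become nearly equal.* For $j,l\in K$, (7)–(9) give
$$\frac d{dt}\log\frac{x_j}{x_l}\le Z\left(\frac1{x_j}-\frac{1-3\delta}{x_l}\right).$$
Since $(1-3\delta)(1+5\delta)\ge1+\delta$ and $Z\ge x_j$, the right side is at most $-\delta$ whenever $x_j\ge(1+5\delta)x_l$. So the projection $x_K(t)$ of the solution onto $\mathbb R^K_+$ eventually stays in
$$\mathcal C_K=\{x\in\mathbb R^K_{++}:\ \lambda\le x_j\le(1+5\delta)x_l\ \text{ for all }j,l\in K\}.$$

*Step 4: contraction on $\mathcal C_K$.* For $x\in\mathcal C_K$ let $M(x)=(x_l\partial_lF_j)_{j,l\in K}$ and $\gamma=\underline x^{\,|K|-1}\ge1$. We have $\partial_jG_j=0$. For $l\ne j$,
$$x_l\partial_lG_j=\sum_{l\in J\subseteq K\setminus j}v_j(J)x^J .$$
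Since $W(K)=K$, the term $J=K\setminus j$ equals $x^{K\setminus j}$, which lies in $[\gamma,(1+5\delta)^n\gamma]$. The other terms have total absolute value at most $((1+1/\lambda)^n-1)\,x^{K\setminus j}$. Therefore $x_l\partial_lG_j=\gamma(1+E_{jl})$, where
$$|E_{jl}|\le e^{6n\delta}-1\le12n\delta\le\frac1{4n}.$$
Next, $x_l\partial_lP\ge\gamma$. Indeed, this sum contains $x^{K\setminus j}$ for any $j\in K\setminus l$, and it equals $x_l$ if $|K|=1$. Put $E_{jj}=0$ and $b_l=2x_l\partial_lP-\gamma>0$. By (6), $M(x)$ has the form (1).

Along the solution, the vector $z=(F_j(x(t)))_{j\in K}$ satisfies $\dot z=M(x_K(t))z+w(t)$. Here $w\to0$ by Step 2 and boundedness. Lemma 2 gives $z\to0$, so every limit point of the solution is an equilibrium in $\mathcal C_K$.

The set $\mathcal C_K$ is convex in logarithmic coordinates. Two equilibria $\xi,\xi'\in\mathcal C_K$ therefore satisfy $\bar M(\log\xi_j-\log\xi'_j)_{j\in K}=0$, where $\bar M$ is an average of matrices (1). This matrix is invertible by Lemma 2. So $\mathcal C_K$ contains exactly one equilibrium $\xi_K$, and it attracts all of $\mathbb R^S_{++}$.

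*Step 5: hyperbolicity.* The Jacobian at $\xi_K$, restricted to $K$, is similar to $M(\xi_K)$ and hence Hurwitz. For $i\notin K$ and $j\in K$ we have $F_i(\xi_K)=G_i-G_j$. If $i\in T_K$, this is negative by (9) for the pool $T_K$. If $i\notin T_K$, then $v_i(K)=1$ by (R1), so
$$G_i\ge(1-2\delta)Z>\frac Z{1+x_j}\ge G_j .$$
Thus $\xi_K$ is hyperbolic with range $[K,T_K]$. Every nonzero equilibrium is its own limit, so it is one of the $\xi_K$. The Jacobian at the origin is $\rho I$. ∎

Theorem 2 tells us exactly what can be inferred from incomplete experiments. Call $i\in S$ a *champion* of $S$ if $i$ is the sole winner of every pair $\{i,j\}\subseteq S$. By (R1) and (R2), this is equivalent to $W(S)=\{i\}$.

**Corollary 1.** (a) Suppose that winners $\emptyset\ne K_t\subseteq S_t$ are observed in some pools $S_t$. For each observed $K$, let $T^0_K=\bigcup\{S_t:K_t=K\}$. Some monostable model reproduces the observations if and only if the intervals $[K,T_K^0]$ are pairwise disjoint.

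(b) Fix the winners of all pairs, and let $|S|\ge3$. If $S$ has no champion, then a pool $K\subseteq S$ is the winner set of $S$ in some monostable model with these pair outcomes if and only if no pool in $[K,S]$ has a champion.

(c) Among monostable models, the pair outcomes determine the winners of a pool $S$ with $|S|\ge3$ if and only if $S$ has a champion or is a rock-paper-scissors triple.

*Proof.* Any disjoint family of intervals extends to a partition by adding one-point intervals. Together with Lemma 1(a) and Theorem 2, this proves (a).

For (b), the pools with champion $i$ form an interval with bottom $\{i\}$, and these intervals are disjoint. If $[K,S]$ meets none of them, add it and complete the partition with one-point intervals. Since $|K|\ge2$, the pair outcomes are preserved. Conversely, if $W(S)=K$, then $|K|\ge2$ and every pool in $[K,S]$ has winner set $K$.

For (c), let $S$ have no champion. By (b), $K=S$ is possible, and it is the only possibility exactly when every $S\setminus i$ has a champion. These $|S|$ champions are distinct, since otherwise $S$ would have one. Each excludes $|S|-2$ other species, so $|S|(|S|-2)\le\binom{|S|}2$. This forces $|S|=3$ and a cyclic pattern of exclusions. Conversely, every pair in such a triple has a champion. ∎

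## V. Supersymmetric interactions

A tensor is *supersymmetric* if its entries are invariant under all permutations of the indices. Such tensors describe interactions on an undirected hypergraph.

Let $W$ be admissible, and let $J\ne K$ be values of $W$. We say that $K$ *displaces* $J$ if $J\subseteq T_K$, that is, if $W(J\cup K)=K$. We call $W$ *acyclic* if this relation has no directed cycle.

**Theorem 3.** An admissible map is the winner map of a monostable model with supersymmetric tensors if and only if it is acyclic. In that case the model can be chosen purely competitive.

Necessity is the usual potential argument; compare [5] for the pairwise case. The construction for sufficiency is in the spirit of Afriat's construction of utility functions [17].

*Proof.* For supersymmetric tensors, $f=\nabla\Phi$ for a polynomial $\Phi$, and $\dot\Phi=\sum_ir_ix_if_i^2\ge0$. Hence $\xi(K)$ maximizes $\Phi$ on $\mathbb R^{T_K}_+$. Every maximizer solves (4) for $S=T_K$, so the maximizer is unique by Lemma 4. If $K$ displaces $J$, it follows that $\Phi(\xi(J))<\Phi(\xi(K))$. This excludes cycles.

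Conversely, let $W$ be acyclic, and let $J,K$ range over its values. Choose $c_K\in[1,1+\frac1{2n}]$ and $\tau\in(0,\frac1{2n}]$ such that $c_K+\tau<c_J$ whenever $K$ displaces $J$. Let the vector $u_K$ equal $c_K$ on $K$, $c_K+\tau$ on $T_K\setminus K$, and $0$ elsewhere. Let $p_J$ be the barycenter of $\Delta_J$. Then
$$\langle u_K,p_J\rangle<c_J=\langle u_J,p_J\rangle\qquad(K\ne J). \tag{10}$$
Indeed, the left side is at most $c_K+\tau$ if $J\subseteq T_K$. Otherwise it is at most $(1+\frac1n)(1-\frac1n)<1$.

For a positive integer $\ell$, put $r_i=1$ and
$$Q_K(x)=\langle u_K,x\rangle^2+\tfrac\tau2|x|^2,\qquad\Psi_\ell=\sum_KQ_K^{\ell},\qquad f=\mathbf 1-\nabla\Psi_\ell .$$
This model has a single nonnegative supersymmetric tensor, of order $2\ell$. The Hessian of $\Psi_\ell$ is positive definite away from the origin.

Let $y_{K,\ell}$ minimize $\Psi_\ell$ on $\Delta_K$. As $\ell\to\infty$, $\Psi_\ell^{1/\ell}$ tends to $\max_JQ_J$ uniformly on $\Delta_N$. This limit is at least $Q_K$, with equality at $p_K$ by (10), and $p_K$ is the unique minimizer of $Q_K$ on $\Delta_K$. Hence $y_{K,\ell}\to p_K$. Using (10) again,
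$$\frac{\nabla\Psi_\ell}{2\ell Q_K^{\ell-1}}(y_{K,\ell})\longrightarrow\tfrac12\nabla Q_K(p_K).$$
The limit vector equals $c_K^2+\tau/(2|K|)$ on $K$. It has the larger value $c_K^2+c_K\tau$ on $T_K\setminus K$, and it is zero elsewhere.

Fix $\ell$ large enough for all $K$. Then $y_{K,\ell}\in\Delta_K^\circ$, so the partial derivatives of $\Psi_\ell$ at this point agree on $K$. By homogeneity, a positive multiple $\xi$ of $y_{K,\ell}$ has $f_i(\xi)=0$ on $K$, $f_i(\xi)<0$ on $T_K\setminus K$, and $f_i(\xi)>0$ elsewhere. Since the Hessian is positive definite, $\xi$ is a hyperbolic stable state with range $[K,T_K]$.

For $S\in[K,T_K]$, Volterra's function $V=\sum_{i\in S}x_i-\sum_{j\in K}\xi_j\log x_j$ has compact sublevel sets in $\{x\in\mathbb R^S_+:x_j>0\text{ for }j\in K\}$. For $x\ne\xi$, strict convexity gives
$$\dot V=\langle x-\xi,f(x)-f(\xi)\rangle+\langle x-\xi,f(\xi)\rangle<0 .$$
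So $\xi$ attracts $\mathbb R^S_{++}$. As before, there are no other nonzero equilibria, and the origin is hyperbolic. ∎

## VI. The order of interactions that is needed

Let $w_m(n)$ be the number of winner maps of monostable models of order at most $m$, with no sign restriction on the off-diagonal entries. The next proof adapts two ideas: counting sign patterns, as done for linear complementarity problems in [18], and a classical encoding of threshold functions [19].

**Theorem 4.** Let $m\ge2$ and $u=\lfloor n/3\rfloor$. Then
$$u^2\binom u{m-1}\le\log_2w_m(n)\le3n^2\binom{n+m-1}n\log_2(2m).$$
The lower bound already holds for square-free, purely competitive models. For square-free models, the binomial coefficient in the upper bound can be replaced by $\sum_{k<m}\binom nk$. In particular, $w_m(n)=2^{\Theta(n^{m+1})}$ for fixed $m$.

We use two standard results. The degree of a complex affine variety means the sum of the degrees of its irreducible components.

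- [20] The common zero set of polynomials of degrees at most $d_1,\dots,d_k$, with all $d_i\ge1$, has degree at most $\prod_i d_i$. Passing to the closure of a linear image does not increase the degree. A proper subvariety of degree $D$ lies in the zero set of a nonzero polynomial of degree at most $D$.
- [21] The zero set in $\mathbb R^k$ of a polynomial of degree at most $D$ has at most $D(2D-1)^{k-1}$ connected components.

*Proof. Upper bound.* Let $a\in\mathbb R^\ell$ be the coefficients of $n$ polynomials $f_{a,i}$ of degree at most $m-1$, including the constant terms. Thus $\ell=n\binom{n+m-1}n$. In the square-free case we use only square-free monomials, and $\ell=n\sum_{k<m}\binom nk$. Put
$$\Gamma_a(x)=\operatorname{diag}(x)f_a(x),\qquad\Theta(a,x)=\Big(1-\sum_ix_i\Big)\det D\Gamma_a(x).$$
Call $a$ *regular* if $\Theta\ne0$ at every zero of $\Gamma_a$ in the compact set $\Sigma=\{x\ge0:\sum_ix_i\le1\}$. The *pattern* of $a$ is the set of pairs $(\operatorname{sign}x,\operatorname{sign}f_a(x))$ over these zeros.

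At a zero with support $K$,
$$\det D\Gamma_a=\prod_{j\in K}x_j\cdot\det(\partial_lf_{a,j})_{j,l\in K}\cdot\prod_{i\notin K}f_{a,i}.$$
By the implicit function theorem and compactness, the pattern is constant near every regular $a$.

For $K\subseteq N$, consider the variety of all $(a,x)\in\mathbb C^\ell\times\mathbb C^K$ with $f_{a,j}(x)=0$ for $j\in K$. Solving for the constant terms shows that it is irreducible of dimension $\ell$. The polynomial $\Theta$ has degree at most $nm+1$. It does not vanish identically on this variety, as one sees by taking $f_i=2-x_i$ and $x_j=2$ for $j\in K$. So its zero set in the variety has dimension less than $\ell$ and degree at most $(nm+1)m^n$.

Project these sets to $\mathbb C^\ell$, choose a polynomial vanishing on each image, multiply over $K$, and take a nonzero real or imaginary part. This gives a nonzero real polynomial $\mathcal P$, of degree at most $D=(nm+1)(2m)^n$, that vanishes at every nonregular $a$.

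The pattern is constant on each component of $\{\mathcal P\ne0\}$. This set is homeomorphic to $\{(a,t):t\mathcal P(a)=1\}$. So its number of components is at most
$$(2D+1)^{\ell+1}\le(2m)^{2n(\ell+1)}\le(2m)^{3n\ell}.$$

A monostable model has finitely many nonnegative equilibria. After rescaling $x$, they all satisfy $\sum_ix_i<1$. The coefficient vector is then regular, so it has the same pattern as a nearby point of $\{\mathcal P\ne0\}$. By Lemma 4 the pattern determines the winner map. This proves the upper bounds.

*Lower bound.* Take disjoint sets $B_1$, $B_2=\{b_1,\dots,b_u\}$ and $B_3$ of $u$ species each, and an irrational $\theta\in(0,1)$. For each $i\in B_3$ and each $I\subseteq B_1$ with $|I|=m-1$, choose an integer $0\le t_{iI}<2^u$. Put $f_i=1-x_i$ for $i\notin B_3$. For $i\in B_3$ put
$$f_i=1-x_i-q_i(x),\qquad q_i(x)=2^{-u}\Big(\sum_I(t_{iI}+\theta)x^I+\sum_{l=1}^u2^{l-1}x_{b_l}\Big).$$
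At a zero-one vector, $q_i$ is either irrational or less than $1$. So it never equals $1$ there.

In a pool $S$, the species outside $B_3$ tend to $1$. Each $i\in S\cap B_3$ obeys a logistic equation whose growth rate tends to $1-q_i(\mathbf 1_S)\ne0$, where $\mathbf 1_S$ is the indicator vector of $S$. Hence $x_i$ tends to the positive part of this number. The Jacobians at the equilibria are triangular with nonzero diagonal, and the model is monostable.

Species $i\in B_3$ is a winner of $I\cup J\cup i$ for exactly $2^u-t_{iI}$ sets $J\subseteq B_2$. So different choices of the integers $t_{iI}$ give different winner maps. ∎

**Corollary 2.** As $n\to\infty$, monostable models of order at most $0.29n$ realize a vanishing fraction of the admissible maps. The same holds for square-free models of order at most $(\frac12-\eta)n$, for any fixed $\eta>0$. For large $n$, the least order that realizes all admissible maps therefore lies between $0.29n$ and $n$.

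*Proof.* For each nonempty $J\subseteq N\setminus n$, we may keep the interval $[J,J\cup n]$ or split it into two points. So there are at least $2^{2^{n-1}-1}$ admissible maps.

For $c=0.29$ and $d\le cn$,
$$\binom{n+d}n\le(1+c)^{n+d}c^{-d}\le\big((1+c)^{1+c}c^{-c}\big)^n<1.99^n .$$
Also $\sum_{k\le(1/2-\eta)n}\binom nk\le2^ne^{-2\eta^2n}$. In both cases the upper bound in Theorem 4 is $o(2^n)$. Order $n$ suffices by Theorem 2. ∎

## VII. Numerical example

Three species are enough to detect HOIs from the winners alone. Suppose that species 1 and 2 coexist, that each of them excludes species 3, and that all three coexist when grown together. This table is admissible. Its only intervals with more than one element are $[\{1\},\{1,3\}]$ and $[\{2\},\{2,3\}]$.

No monostable pairwise model produces it, in line with the classical three-species theory [2]. To see this, write the equilibrium of the pair as $\xi_{12}=\alpha\xi_1+\beta\xi_2$, where $\xi_1,\xi_2$ are the monoculture equilibria and $\alpha,\beta>0$. If $f$ is affine, then
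$$f(\xi_{12})=(1-\alpha-\beta)\mathbf 1+\alpha f(\xi_1)+\beta f(\xi_2).$$
The first component and $f_1(\xi_2)>0$ give $\alpha+\beta>1$. The third component is then negative, so species 3 cannot invade the pair.

Theorem 2 realizes the table at order 3. A realization with small coefficients is given by $r_i=1$ and
$$f_1=1-x_1-12x_1x_2,\qquad f_2=1-x_2-12x_1x_2,\qquad f_3=1-x_3-\tfrac32(x_1+x_2).$$
The first two equations form a planar competitive system with bounded solutions, so every solution converges. Its boundary equilibria can all be invaded, and its only positive equilibrium is $(\frac14,\frac14)$, with eigenvalues $-\frac14$ and $-\frac74$. Species 3 has invasion rate $-\frac12$ against either monoculture and $\frac14$ against the pair. Hence every positive solution tends to $(\frac14,\frac14,\frac14)$.

## VIII. Conclusion

We have determined the possible outcomes of competition for convergent and for monostable higher-order Lotka-Volterra models. Convergent models give exactly the covering lists. Monostable models give exactly the interval partitions, and those with supersymmetric tensors give exactly the acyclic ones. Pure competition suffices in each case, so within these classes the lists of winners cannot by themselves establish facilitation.

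The order needed to realize all partitions grows linearly with the number of species. We have not determined the constant, which lies between $0.29$ and $1$, and we give no bound on the order in Theorems 1 and 3. The corresponding classification for the two-faction model of [10] also remains open.
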